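# When Ambiguity Makes Affine Decision Rules Optimal: Box Supports with Known Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when distributional ambiguity makes affine decision rules optimal even though no affine rule is optimal point-wise. We study two-stage linear problems whose right-hand side parameters range over a box and have a known mean. For worst-case expectations and centred means, a constraint system is optimally solved in affine rules for all boxes, variable bounds and separable convex piecewise affine costs if and only if, after one fixed change of parameter signs, all of its recourse functions are supermodular. This includes every single-good network flow problem. Among the weakly closed ambiguity sets with a common interior mean, affine rules are optimal in all such networks exactly when the set contains a distribution supported on the lowest and the highest demand vector. If the relative positions of the means in their intervals differ by a factor of at most $\kappa$, the worst-case ratio of affine rules in network design with linear capacity costs is $(1+o(1))\ln\kappa/\ln\ln\kappa$, with an upper bound that does not depend on the size of the network.

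**Keywords:** Affine Decision Rules; Distributionally Robust Optimization; Supermodularity; Network Flows.

## 1 Introduction

The optimal recourse of a two-stage linear problem is piecewise affine in the uncertain right-hand sides (Garstka and Wets, 1974), and it can have exponentially many pieces. Affine decision rules (Ben-Tal et al., 2004) replace it with a single piece, which is easy to compute, store and explain. The loss from doing so is usually positive and hard to predict.

Georghiou, Tsoukalas and Wiesemann (2025), henceforth GTW, identify distributionally robust problems in which nothing is lost. Their central requirement is that one set of constraints, whose coefficient matrix has a non-negative inverse, is binding in every scenario. An affine rule is then optimal *point-wise*, and the ambiguity set plays no part in the argument. Their supply chain model shows the price of this generality. They either restrict the distribution network to an arborescence or require, among other things, proportional flow and construction costs. With lost sales they obtain a suboptimality bound, and with pre-shipments of $G$ goods to $L$ nodes they use $2^{LG}$ rules.

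This paper asks whether the ambiguity set can take the place of these restrictions. A rule may waste money in many scenarios and still be optimal, provided that a worst-case distribution avoids them. An affine rule has the same expected cost under all distributions with a given mean, whereas ambiguity raises the cost of the best nonlinear policy. We determine when the two meet on a box.

Our contributions are the following.

(i) We characterize the constraint systems in which affine rules minimize the worst-case expectation for all bounds and separable convex piecewise affine costs, on all boxes with centred means. The condition is that, up to a fixed change of parameter signs, every basic variable of every basis responds to all parameters in the same direction. This is a known criterion for supermodularity. In this setting, supermodularity is therefore sufficient for the optimality of affine rules, and it is also necessary.

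(ii) We characterize the weakly closed ambiguity sets with a common interior mean under which affine rules are optimal in every single-good network. For arbitrary interior means, we find the asymptotically exact worst-case ratio in network design with linear capacity costs.

(iii) We apply the results to the models of GTW when only a box and a mean are known. For one good and a mean on the main diagonal of the box, one affine rule is optimal with arbitrary networks, costs, lost sales and pre-shipments. On arborescences, one rule replaces the $2^{LG}$ rules for any number of goods and any interior mean.

Earlier optimality results for affine rules mostly concern the worst-case cost. They cover simplices (Bertsimas and Goyal, 2012), inventory problems (Bertsimas et al., 2010; Ardestani-Jaafari and Delage, 2016), supermodular objectives over lattices (Iancu et al., 2013) and tree networks (Simchi-Levi et al., 2019). Under moment ambiguity, Bertsimas et al. (2019) treat problems with a single recourse variable, and Murthy and Padmanabhan (2026) study constrained linear control. Qi and Yang (2026) test exactness a posteriori.

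Two papers are closest to ours. Leclère (2026) fixes the recourse matrix and the costs. He shows that affine rules are exact for all affine right-hand sides and all means only if the support is a simplex or the cone over the dual feasible set is simplicial. General networks with box supports meet neither condition. We instead fix the way in which the uncertainty enters and let the costs vary, which yields a different class that contains these networks. Long et al. (2024) derive worst-case distributions for supermodular recourse functions and characterize the matrices that guarantee supermodularity. Our condition (**S**) is their criterion, written for equality constraints. They also study the optimality of segregated affine rules in a model with arbitrary means. For arbitrary means, however, supermodularity alone does not yield an optimal affine or segregated affine rule that is feasible on the whole support (Example 1). To our knowledge, both its sufficiency for centred means and the converse are new.

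Our constructions use two classical ideas. The first is the conformal decomposition of a vector (Rockafellar, 1969), which underlies the theory of substitutes and complements in networks (Gale and Politof, 1981; Granot and Veinott, 1985). The second is the extremality of comonotone distributions (see, e.g., Meilijson and Nádas, 1979).

Section 2 characterizes the constraint systems, and Section 3 turns to general means. Section 4 contains the applications, and Section 5 concludes. All proofs are in the appendix.

## 2 Optimality of Affine Decision Rules on Boxes

A first-stage decision $x$ incurs a deterministic cost and the worst-case risk

$$
\mathrm{OPT}(x)=\sup_{\mathbb P\in\mathcal P}\rho_{\mathbb P}\big[\mathcal Q(x;\tilde\xi)\big]
$$

of the second-stage cost

$$
\mathcal Q(x;\xi)=\min\big\{d^\top y\;:\;By=H\xi+g(x),\ \ \underline y(x)\le y\le\overline y(x)\big\}. \tag{1}
$$

Here $B\in\mathbb R^{m\times n}$ has full row rank and $H\in\mathbb R^{m\times k}$. The bounds may be infinite, and inequalities are modelled by slack variables. We assume that $\mathcal Q>-\infty$ and allow $\mathcal Q=+\infty$. We write $H_i$ for the $i$-th column of $H$, and likewise for other matrices.

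The support is a box $\Xi=[\ell,u]$, some of whose sides may have length zero. For $\mu$ in the relative interior of $\Xi$, let $\mathcal M(\mu)$ be the set of all distributions on $\Xi$ with mean $\mu$. For each index in $\mathcal J=\{i:\ell_i<u_i\}$, define

$$
\eta_i(\xi)=\frac{\xi_i-\ell_i}{u_i-\ell_i}\in[0,1]\qquad\text{and}\qquad p_i=\eta_i(\mu)\in(0,1).
$$

We call $p_i$ the *relative mean* of $\tilde\xi_i$. The mean is *centred* if all $p_i$ equal $1/2$, as in the common model of a nominal value with a symmetric deviation range.

The risk measure $\rho$ is law invariant, and it equals $+\infty$ for costs that are infinite with positive probability. For bounded costs, we require that $\rho[Z]\le\rho[Z']$ whenever $\mathbb E[Z-\tau]_+\le\mathbb E[Z'-\tau]_+$ for all $\tau\in\mathbb R$. The expectation, the conditional value-at-risk and the essential supremum qualify.

Let $\mathrm{ADR}(x)$ be the infimum of $\sup_{\mathbb P\in\mathcal P}\rho_{\mathbb P}[d^\top y(\tilde\xi)]$ over the affine functions $y$ that are feasible in (1) for every $\xi\in\Xi$. Then $\mathrm{ADR}(x)\ge\mathrm{OPT}(x)$. If equality holds for all $x$, restricting to affine rules changes neither the optimal value nor the optimal first-stage decisions. We omit $x$ when it is fixed.

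A *basis* is a set $\mathcal I$ of $m$ columns for which $B_{\mathcal I}$ is invertible. We use two conditions.

(**S**) For every basis $\mathcal I$, no row of $B_{\mathcal I}^{-1}H$ contains both a positive and a negative entry.

(**P**) We have $\mathcal P\subseteq\mathcal M(\mu)$, and $\mathcal P$ contains a distribution $\mathbb P^\star$ supported on $\{\ell,u\}$.

Condition (**S**) allows the optimal basis to change with $\xi$. A variable may increase with the parameters under one basis and decrease under another. Condition (**P**) holds for $\mathcal P=\mathcal M(\mu)$ exactly when all relative means coincide.

**Theorem 1.** *Assume (**S**) and (**P**), and fix any $x$. If $\rho$ is the expectation, or if $\mathcal Q(x;\cdot)$ is non-decreasing on $\Xi$, then*

$$
\mathrm{ADR}(x)=\mathrm{OPT}(x)=\rho_{\mathbb P^\star}\big[\mathcal Q(x;\tilde\xi)\big].
$$

The optimal rule is explicit. We solve (1) at $\ell$ and at $u$ and split the difference of the two solutions into one part per parameter, so that no two parts move a variable in opposite directions. The rule applies the fraction $\eta_i(\xi)$ of the $i$-th part. For fixed $x$, it depends neither on the risk measure nor on the common relative mean.

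Condition (**S**) refers to all bases, but it can often be read off the signs of the data.

**Proposition 1.** *If $H\ge0$ and every column of $B$ has at most one positive and at most one negative entry, then (**S**) holds.*

This covers network flows, including flows with gains and losses.

**Example 1.** Two customers have demands $\xi\in[0,1]^2$. A hub can deliver one unit in total, at unit cost 1. Direct deliveries cost 2 per unit for the first customer and 3 for the second. Let $f_1$ be the flow from the hub to the first customer. At $(0,0)$, $(1,0)$ and $(1,1)$, the unique optimal solutions have $f_1=0$, $1$ and $0$. If $f_1$ is a sum of a function of $\xi_1$ and a function of $\xi_2$ and takes these values, then $f_1(0,1)=-1$. Hence no affine rule is point-wise optimal.

Nevertheless, serving the first customer directly and the second from the hub is optimal under $\mathcal M(\mu)$ whenever $\mu_1=\mu_2$. If $\mu_1>\mu_2$, a distribution that maximizes the expected recourse cost charges all three scenarios above (see the proof of Theorem 3). Neither affine nor segregated affine rules are then optimal, although (**S**) holds.

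We now show that (**S**) is necessary. An *instance over $(B,H)$* is a problem (1) with arbitrary $d$, $g$ and bounds, in which each column of $B$ may be repeated any number of times. Repeated columns are price tiers of one activity. They are the standard linear model of separable convex piecewise affine costs. We call $\mathcal Q$ *supermodular* if $\mathcal Q(\xi)+\mathcal Q(\xi')\le\mathcal Q(\xi\wedge\xi')+\mathcal Q(\xi\vee\xi')$ for all $\xi,\xi'\in\mathbb R^k$, and we write $\circ$ for the component-wise product.

**Theorem 2.** *Let $\rho$ be the expectation. For $B$ of full row rank and any $H$, the following are equivalent.*

*(i) $\mathrm{ADR}=\mathrm{OPT}$ for every instance over $(B,H)$ and every box $[\ell,u]$, where $\mathcal P=\mathcal M\big((\ell+u)/2\big)$.*

*(ii) There is $\sigma\in\{-1,1\}^k$ such that $(B,H\operatorname{diag}\sigma)$ satisfies (**S**).*

*(iii) There is $\sigma\in\{-1,1\}^k$ such that $\xi\mapsto\mathcal Q(\sigma\circ\xi)$ is supermodular for every instance over $(B,H)$.*

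The equivalence of (ii) and (iii) is essentially due to Long et al. (2024), and we include a short proof for our format. The main work lies in deriving (ii) from (i). Statement (i) allows a different worst-case distribution in each instance, while (ii) asserts that one pair of opposite vertices always serves. We test affine rules on approximately quadratic costs and show that the sign of the interaction between two parameters cannot change as these costs vary. The next example shows why it is not enough to examine one basis at a time.

**Example 2.** Consider the system $y_2-y_1=\xi_1$, $\;y_3-y_1=\xi_2$, $\;y_4-y_1=\xi_1+\xi_2$. In each of its four bases, exactly one variable depends on both parameters, so each basis admits a suitable $\sigma$. That variable is $\pm(\xi_1+\xi_2)$ in two bases and $\pm(\xi_1-\xi_2)$ in the other two, so no common $\sigma$ exists. Take the cost $\sum_e|y_e|$, modelled with two tiers per variable, on $[-1,1]^2$ with mean zero. Then $\mathcal Q=2$ at all vertices and $\mathrm{OPT}=2$. A rule with $y_1=\gamma+\alpha\xi_1+\beta\xi_2$ costs at least $2(|\alpha|+|1+\alpha|+|\beta|+|1+\beta|)\ge4$.

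**Remark 1 (Non-Negative Inverses).** If $B$ is square and $H$ is the identity, statement (ii) says that $B^{-1}$ is non-negative after changing the signs of some rows and columns. In this case, the non-negative inverse of GTW reappears, up to signs, as a necessary condition.

## 3 Optimality and Suboptimality under General Means

We next examine condition (**P**). A *network instance* consists of a directed graph with a source node $0$, arc capacities $c_e\in[0,\infty]$, flow costs $t_e\ge0$ and stocks $s_j\ge0$. Each component of $\xi$ is the demand of its own node, and all other nodes $j$ have demand $\xi_j=0$. The second-stage cost is

$$
\mathcal Q(\xi)=\min\Big\{t^\top f\;:\;s_j+\sum_{e\text{ into }j}f_e-\sum_{e\text{ out of }j}f_e\ge\xi_j\ \ \forall j\ne0,\quad0\le f\le c\Big\}. \tag{2}
$$

This function is non-decreasing. After adding surplus variables, (**S**) holds by Proposition 1.

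**Theorem 3.** *Let $\rho$ be the expectation, let $0\le\ell<u$ component-wise, and let $\mathcal P\subseteq\mathcal M(\mu)$ be non-empty and weakly closed. Then $\mathrm{ADR}=\mathrm{OPT}$ in every network instance if and only if (**P**) holds.*

Universal optimality is thus lost if the relative means differ. It is also lost under side information, such as a restrictive variance bound, that excludes $\mathbb P^\star$.

The loss from unequal relative means grows very slowly if the capacities can be chosen. In the *network design problem*, the first stage buys any capacities $c\ge0$ at cost $b^\top c$, where $b\ge0$. There are $G$ goods, each with its own source, flow costs and demands, and their flows share the capacities. The second stage is otherwise (2) with zero stocks. We take $\ell\ge0$, $\mathcal P=\mathcal M(\mu)$ and the expectation as risk measure. The *ratio* of an instance with positive optimal value is its optimal value in affine rules divided by its true optimal value. Let $R(\kappa)$ be the supremum of this ratio over all instances with $\max_ip_i/\min_ip_i\le\kappa$, and let $R_1(\kappa)$ be the supremum over those with $G=1$.

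**Theorem 4.** *For all $\kappa\ge1$ and all integers $q\ge1$,*

$$
R_1(\kappa)\le\max\{q,\kappa^{1/q}\}\qquad\text{and}\qquad R(\kappa)\le1+\max\{q,\kappa^{1/q}\}.
$$

*As $\kappa\to\infty$, both $R_1(\kappa)$ and $R(\kappa)$ equal $(1+o(1))\ln\kappa/\ln\ln\kappa$.*

For one good, the ratio is at most $\kappa$, so it tends to 1 as the relative means approach each other. It is at most 2 for $\kappa\le4$, at most 3 for $\kappa\le27$ and at most 4 for $\kappa\le256$. For comparison, always shipping the peak demand guarantees the factor $1/\min_ip_i$, in the spirit of the symmetry bounds of Bertsimas et al. (2011). That factor is unbounded even when $\kappa=1$.

Unequal relative means cause no loss when the second stage only nets requirements against stock:

$$
\mathcal Q(x;\xi)=\min\big\{d^\top y\;:\;y\ge Ay+\xi-s,\ \ y\ge0,\ \ Dy\le h\big\}. \tag{3}
$$

Here $d$, $A$ and $D$ are non-negative, $A$ is strictly triangular after a reordering of the variables, and all data may depend on $x$. Each variable has two lower bounds, so Proposition 3 of GTW leads to a number of rules that is exponential in the number of variables.

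**Proposition 2.** *If the second stage is (3) and $\mathcal P=\mathcal M(\mu)$, then $\mathrm{ADR}(x)=\mathrm{OPT}(x)$ for every $x$ and every $\mu$ in the relative interior of $\Xi$.*

The proof interpolates the optimal policy along a chain of vertices. This technique is taken from Iancu et al. (2013) and is closely related to the analysis of Long et al. (2024).

## 4 Applications

We return to the two models of GTW, using the numbering of their June 2025 manuscript. The support is a box throughout, and $\rho$ is any risk measure of the kind specified in Section 2.

### 4.1 Supply Chain Management

In Section 4.1 of GTW, the first stage locates plants and warehouses, selects links and buys link capacities. The second stage routes goods subject to link and nodal capacities. Their *restricted* problem requires the links of each good to form an arborescence, and their *unrestricted* problem does not.

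**Observation 1.** *Suppose that there is one good and that (**P**) holds. Then affine rules are optimal at every first-stage decision of the unrestricted problem, for arbitrary construction and flow costs. This remains true with lost sales and with pre-shipments.*

Proposition 5 of GTW admits more general ambiguity sets and several goods, but it requires proportional costs and concerns optimal first-stage decisions only. Observation 1 also applies to a network that already exists. Under its assumptions, the gap that their Theorem 3 bounds is zero.

**Observation 2.** *Suppose that $\mathcal P=\mathcal M(\mu)$. Then the restricted problem with pre-shipments is optimally solved by one affine rule, for any number of goods and stocking nodes.*

### 4.2 Flexible Production Planning

In Section 4.2 of GTW, the first stage selects a configuration for each entity of an acyclic bill of materials. GTW observe that linearizing convex production costs can destroy the optimality of affine rules. This does not happen if only the box and the mean are known.

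**Observation 3.** *Suppose that $\mathcal P=\mathcal M(\mu)$. Extend the production planning problem by first-stage stocks of all entities, resource limits with non-negative coefficients, and non-decreasing convex piecewise affine production costs. Then the epigraph formulation is optimally solved by one affine rule.*

## 5 Conclusion

Affine rules can be optimal under ambiguity in problems whose binding constraints change from one scenario to the next. On boxes with centred means, the constraint systems for which this happens under all bounds and separable convex piecewise affine costs are exactly the supermodular ones, up to parameter signs. For single-good networks, an ambiguity set that admits perfectly correlated extreme demands makes the restriction to arborescences unnecessary.

The results concern two stages and box supports. The necessity part of Theorem 2 uses arbitrarily many price tiers, and we have not characterized the systems that are exact when columns cannot be repeated. It would also be useful to know how the loss of affine rules grows as variance or correlation information is added.

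## Appendix: Proofs

The proof of Theorem 1 rests on the following interpolation result.

**Lemma 1.** *Assume (**S**), and let $y^\ell$ and $y^u$ be feasible in (1) at $\ell$ and $u$, where $\ell\le u$ and $\ell\neq u$. Then there are vectors $v^i$, $i\in\mathcal J$, such that the rule $y(\xi)=y^\ell+\sum_{i\in\mathcal J}\eta_i(\xi)v^i$ is feasible on $[\ell,u]$ and satisfies $y(u)=y^u$.*

**Proof of Lemma 1.** Put $v=y^u-y^\ell$ and $\Delta=u-\ell$, so that $Bv=H\Delta$. Let $C$ be the cone of vectors $z$ with $z_e\ge0$ where $v_e>0$, $z_e\le0$ where $v_e<0$, and $z_e=0$ where $v_e=0$. The polyhedron $\{z\in C:Bz=H\Delta\}$ contains $v$ and contains no line. Hence $v=\sum_s\lambda_sz^s+z^0$, where the sum is a convex combination of vertices and $z^0\in C$ satisfies $Bz^0=0$.

The support of a vertex $z^s$ indexes linearly independent columns, so it lies in a basis $\mathcal I$. Let $z^{s,i}$ equal $\Delta_iB_{\mathcal I}^{-1}H_i$ on $\mathcal I$ and zero elsewhere. Then $z^s=\sum_{i\in\mathcal J}z^{s,i}$ and $Bz^{s,i}=\Delta_iH_i$. By (**S**), no two of these summands have opposite signs in any component. Therefore $z^{s,i}\in C$.

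Set $v^i=\sum_s\lambda_sz^{s,i}$, and add $z^0$ to one of these vectors. Then $v^i\in C$, $Bv^i=\Delta_iH_i$ and $\sum_iv^i=v$. The rule thus satisfies $By(\xi)=H\xi+g$. Since all $v^i$ lie in $C$ and all $\eta_i(\xi)$ lie in $[0,1]$, each $y_e(\xi)$ lies between $y^\ell_e$ and $y^u_e$. The bounds therefore hold as well. □

**Proof of Theorem 1.** The case $\ell=u$ is trivial. Otherwise, $\mathbb P^\star$ places masses $1-p$ and $p$ on $\ell$ and $u$, where $p\in(0,1)$ is the common relative mean. If $\mathcal Q(\ell)$ or $\mathcal Q(u)$ is infinite, all three quantities in the statement are infinite. If both are finite, apply Lemma 1 to optimal solutions at $\ell$ and $u$. The cost of the resulting rule is

$$
Z(\xi)=\mathcal Q(\ell)+\sum_{i\in\mathcal J}\delta_i\eta_i(\xi),\qquad\text{where }\delta_i=d^\top v^i\text{ and }\sum_{i\in\mathcal J}\delta_i=\mathcal Q(u)-\mathcal Q(\ell). \tag{4}
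$$

For every $\mathbb P\in\mathcal P$ we have $\mathbb E_{\mathbb P}[Z]=(1-p)\mathcal Q(\ell)+p\,\mathcal Q(u)=\mathbb E_{\mathbb P^\star}[\mathcal Q]$. For the expectation, this gives $\mathrm{ADR}\le\mathbb E_{\mathbb P^\star}[\mathcal Q]\le\mathrm{OPT}\le\mathrm{ADR}$.

Now let $\mathcal Q$ be non-decreasing. Feasibility of the rule at $\ell+\Delta_i\mathrm e_i$ gives $\delta_i\ge\mathcal Q(\ell+\Delta_i\mathrm e_i)-\mathcal Q(\ell)\ge0$. Thus $Z$ takes values in $[\mathcal Q(\ell),\mathcal Q(u)]$. Bounding $[\,\cdot-\tau]_+$ by its chord over this interval shows that $\mathbb E_{\mathbb P}[Z-\tau]_+\le\mathbb E_{\mathbb P^\star}[\mathcal Q-\tau]_+$ for all $\tau$. Hence $\rho_{\mathbb P}[Z]\le\rho_{\mathbb P^\star}[\mathcal Q]$ for all $\mathbb P\in\mathcal P$, and we conclude as before. □

**Proof of Proposition 1.** A row $\pi^\top$ of $B_{\mathcal I}^{-1}$ is orthogonal to $m-1$ linearly independent columns of $B$, which determines it up to scaling. Each orthogonality relation reads $\pi_i=0$ or $\alpha\pi_i=\beta\pi_j$ with $\alpha,\beta>0$. The vector $|\pi|$ of absolute values satisfies the same relations, so $|\pi|=\pm\pi$. As $H\ge0$, the row $\pi^\top H$ is non-negative or non-positive. □

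**Proof of Theorem 2.** Repeating columns preserves (**S**). Changing parameter signs maps boxes to boxes and centres to centres. Thus (ii) implies (i) by Theorem 1.

For the equivalence of (ii) and (iii), absorb $\sigma$ into $H$. Assume (**S**), take $\xi\ne\xi'$, and put $\ell=\xi\wedge\xi'$ and $u=\xi\vee\xi'$. There is nothing to prove unless $\mathcal Q(\ell)$ and $\mathcal Q(u)$ are finite. In that case, (4) and $\xi+\xi'=\ell+u$ give

$$
\mathcal Q(\xi)+\mathcal Q(\xi')\le Z(\xi)+Z(\xi')=\mathcal Q(\ell)+\mathcal Q(u).
$$

Conversely, suppose that the row of $B_{\mathcal I}^{-1}H$ belonging to $y_e$ has entries $\alpha>0$ and $-\beta<0$ in columns $i$ and $j$. Take $d=0$ and $g=0$, fix $y_e$ and all non-basic variables to zero, and leave the others free. Then $\mathcal Q(0)=\mathcal Q(\beta\mathrm e_i+\alpha\mathrm e_j)=0$ and $\mathcal Q(\beta\mathrm e_i)=+\infty$. Hence $\mathcal Q$ is not supermodular.

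It remains to show that (i) implies (ii). For $w\in\mathbb R^n_{++}$, put $W=\operatorname{diag}w$ and

$$
Y(w)=W^{-1}B^\top(BW^{-1}B^\top)^{-1}H,\qquad\Gamma(w)=H^\top(BW^{-1}B^\top)^{-1}H.
$$

The vector $Y\xi$ is the unique minimizer of $y^\top Wy$ subject to $By=H\xi$, and the minimum is $\xi^\top\Gamma\xi$. It is also the only feasible $y$ for which $Wy$ lies in the range of $B^\top$. Multiplying out shows that

$$
Y^\top WM=\Gamma\qquad\text{for every }M\in\mathbb R^{n\times k}\text{ with }BM=H. \tag{5}
$$

For $r\in\mathbb R^k_+$, call $\sigma\in\{-1,1\}^k$ *maximal* for $(w,r)$ if it maximizes $(\sigma\circ r)^\top\Gamma(w)(\sigma\circ r)$. Denote the maximum by $\Phi(w,r)$.

*Step 1: For every $(w,r)$ there is a matrix $M$ with $BM=H$ and*

$$
\sum_ew_e\Big(\sum_i|M_{ei}|\,r_i\Big)^2\le\Phi(w,r). \tag{6}
$$

Let $F$ be the minimum of the left-hand side subject to $BM=H$. It is attained, since the left-hand side depends only on the columns $M_i$ with $r_i>0$ and is coercive in them.

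Take $\Xi=[-r,r]$ and $g=0$. Fix $h>0$ and an integer $N$ such that $\|Y\xi\|_\infty\le Nh$ on $\Xi$. For each column $e$ and each $s=1,\dots,N$, create one copy with bounds $[0,h]$ and unit cost $w_e(2s-1)h$, and one copy with bounds $[-h,0]$ and unit cost $-w_e(2s-1)h$. Let $y_e$ be the sum of the variables of these copies, and let $\tau_e$ be their total cost. For given $y_e\in[-Nh,Nh]$, the least possible $\tau_e$ is $w_e$ times the piecewise affine interpolant of $y_e^2$ on the grid $h\mathbb Z$. This value lies between $w_ey_e^2$ and $w_e(y_e^2+h^2)$.

Choosing $y=Y\xi$ gives $\mathcal Q(\xi)\le\xi^\top\Gamma\xi+h^2\sum_ew_e$. A convex function attains its maximum over $\Xi$ at a vertex, so $\mathrm{OPT}\le\Phi+h^2\sum_ew_e$.

Under a feasible affine rule, each $\tau_e$ is affine, and $y(\xi)=y^0+M\xi$ with $BM_i=H_i$ whenever $r_i>0$. The other columns of $M$ are immaterial, and we set them to $Y_i$. For a fixed $e$, let $\xi^e$ have the components $r_i\operatorname{sign}M_{ei}$. Then

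$$
\tau_e(0)=\frac{\tau_e(\xi^e)+\tau_e(-\xi^e)}2\ge w_e\,\frac{y_e(\xi^e)^2+y_e(-\xi^e)^2}2\ge w_e\Big(\sum_i|M_{ei}|r_i\Big)^2.
$$

The expected cost of the rule is $\sum_e\tau_e(0)$, so $\mathrm{ADR}\ge F$. By (i), $F\le\Phi+h^2\sum_ew_e$. Letting $h\to0$ proves (6).

*Step 2: Consequences of (6).* Fix $M$ as in Step 1. Let $\sigma$ be any maximal sign vector, and put $\xi=\sigma\circ r$. Since $BM\xi=H\xi$, we have

$$
\Phi=\xi^\top\Gamma\xi\le\sum_ew_e(M\xi)_e^2\le\sum_ew_e\Big(\sum_i|M_{ei}|r_i\Big)^2\le\Phi.
$$

All inequalities are thus equalities. Uniqueness of the minimizer and equality in the triangle inequality give

$$
M(\sigma\circ r)=Y(\sigma\circ r),\qquad\sigma_i\sigma_jM_{ei}M_{ej}\ge0\quad\text{for all }e\text{ and all }i,j\in\operatorname{supp}r. \tag{7}
$$

Suppose that two maximal sign vectors differ exactly in one coordinate $i\in\operatorname{supp}r$. Both satisfy (7) with the same $M$. Subtracting the two equations gives $M_i=Y_i$, and the two sets of inequalities force the products $M_{ei}M_{ej}$ with $j\ne i$ to vanish. Using (5), we obtain

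$$
M_i=Y_i,\qquad M_{ei}M_{ej}=0\ \ \forall e,\qquad\Gamma_{ij}=M_i^\top WM_j=0\qquad\text{for all }j\in\operatorname{supp}r\setminus\{i\}. \tag{8}
$$

*Step 3: For $i\ne j$, the sign of $\Gamma_{ij}(w)$ does not depend on $w$.* Suppose that $\Gamma_{ij}(w)=0$ for some $w$. For $r=\mathrm e_i+\mathrm e_j$, all sign vectors are then maximal. Applying (8) to $i$ and to $j$ shows that $Y_i(w)$ and $Y_j(w)$ have disjoint supports.

Let $w'$ differ from $w$ in a single coordinate $e$. Without loss of generality, $Y_{ei}(w)=0$. Then $W'Y_i(w)=WY_i(w)$ lies in the range of $B^\top$, and so $Y_i(w')=Y_i(w)$. Applying (5) at $w'$ with $M=Y(w)$ gives

$$
\Gamma_{ij}(w')=Y_i(w)^\top W'Y_j(w)=Y_i(w)^\top WY_j(w)=0.
$$

Changing one coordinate at a time, we see that $\Gamma_{ij}$ vanishes on all of $\mathbb R^n_{++}$. The continuous function $\Gamma_{ij}$ therefore vanishes either everywhere or nowhere on this connected set, which proves the claim.

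*Step 4: There is $\sigma$ with $\sigma_i\sigma_j\Gamma_{ij}(w)\ge0$ for all $i,j$ and all $w$.* By Step 3, it suffices to treat one $w$. Join $i\ne j$ by an edge if $\Gamma_{ij}\ne0$. Say that $\sigma$ *violates* this edge if $\sigma_i\sigma_j\Gamma_{ij}<0$. If every $\sigma$ violates some edge, there is a cycle with an odd number of negative edges (Harary, 1953). A shortest such cycle has no chord, because a chord would split it into two shorter cycles, one of which is again of this kind. Label its nodes $1,\dots,\nu$ in cyclic order, where $\nu\ge3$.

Choose $r$ positive on the cycle and zero elsewhere, with $r_2=1/|\Gamma_{12}|$ and $r_\nu=1/|\Gamma_{1\nu}|$. Give each edge of the cycle the weight $|\Gamma_{ij}|r_ir_j$. The two edges at node 1 both have weight $r_1$. We choose $r_1$ so small that no edge of the cycle has smaller weight. As the cycle has no chord, $(\sigma\circ r)^\top\Gamma(\sigma\circ r)$ equals a constant minus four times the total weight of the violated cycle edges.

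Every $\sigma$ violates an odd number of these edges. Choose $\sigma_2,\dots,\sigma_\nu$ so that no edge of the path $2,\dots,\nu$ is violated. Either choice of $\sigma_1$ then violates exactly one edge of the cycle, of weight $r_1$, so both choices are maximal. By (8), $\Gamma_{12}=0$, which is a contradiction.

*Step 5: Condition (**S**).* The vector $\sigma$ from Step 4 is maximal for every $(w,r)$. Fix a basis $\mathcal I$. Let $r$ be the vector of ones, and set $w_e=1$ for $e\in\mathcal I$ and $w_e=T$ otherwise. The basic solution of $By=H\sigma$ shows that $\Phi(w,r)\le\|B_{\mathcal I}^{-1}H\sigma\|_2^2$ for all $T$. By (6), the rows of the corresponding matrices $M$ outside $\mathcal I$ tend to zero as $T\to\infty$. Since $BM=H$, the rows in $\mathcal I$ tend to $B_{\mathcal I}^{-1}H$. The inequalities in (7) pass to the limit. Thus no row of $B_{\mathcal I}^{-1}H\operatorname{diag}\sigma$ has entries of opposite signs, which proves (ii). □

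**Proof of Theorem 3.** Sufficiency follows from Theorem 1. For necessity, assume that $\mathrm{ADR}=\mathrm{OPT}$ in every network instance. Write $\zeta=\xi-\ell$ and $\Delta=u-\ell$. A stock of $\ell_j$ at node $j$ leaves the net demand $\zeta_j\in[0,\Delta_j]$.

Suppose first that two relative means differ, say $p_1>p_2$. Give nodes 1 and 2 the stocks $\ell_1$ and $\ell_2$. Isolate every other demand node $j$ and give it the stock $u_j$. Join the source to a hub by an arc of capacity $c=\min\{\Delta_1,\Delta_2\}$ and unit cost 1. Add uncapacitated free arcs from the hub to nodes 1 and 2, and uncapacitated arcs from the source to these nodes with unit costs 2 and 3.

Then $\mathcal Q$ depends only on $(\zeta_1,\zeta_2)$. It is finite, convex and, by Theorem 2, supermodular. Let $\lambda$ be the affine function that agrees with $\mathcal Q$ at $(0,0)$, $(\Delta_1,0)$ and $(\Delta_1,\Delta_2)$. Supermodularity gives $\lambda\ge\mathcal Q$ at the fourth vertex, and convexity extends this to the rectangle. Hence $\mathrm{OPT}\le\lambda(\mu)$.

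The value $\mathrm{ADR}$ is attained, as it is the value of a feasible and bounded linear program. Take an optimal rule and fix all other parameters at their means. The mean of $(\zeta_1,\zeta_2)$ is the convex combination of the three vertices above with the positive weights $1-p_1$, $p_1-p_2$ and $p_2$. Since $\mathrm{ADR}\le\lambda(\mu)$, the rule must be optimal at each of these vertices. Its flow from the hub to node 1 therefore equals $0$, $c$ and $0$ there. At $(0,\Delta_2)$ this flow equals $-c$, a contradiction.

All relative means thus equal some $p$. Put $S=\sum_j\Delta_j$ and give every demand node the stock $\ell_j$. Serve these nodes by free arcs from a hub that holds the stock $S/2$ and is supplied from the source at unit cost. All arcs are uncapacitated. Then $\mathcal Q=[\sum_j\zeta_j-S/2]_+$. The affine function $\lambda=\frac12\sum_j\zeta_j$ satisfies $\lambda\ge\mathcal Q$ on $\Xi$, with equality only at $\ell$ and $u$.

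Since $\mu=(1-p)\ell+pu$, we have $\mathrm{ADR}\ge(1-p)\mathcal Q(\ell)+p\,\mathcal Q(u)=\lambda(\mu)$. The set $\mathcal P$ is weakly compact, so some $\mathbb P\in\mathcal P$ attains $\mathrm{OPT}$. From $\mathrm{OPT}=\mathrm{ADR}$ we get $\mathbb E_{\mathbb P}[\lambda-\mathcal Q]\le0$. Hence $\mathbb P$ is supported on $\{\ell,u\}$. □

The next two proofs use the comonotone distribution $\mathbb P^\circ\in\mathcal M(\mu)$. It draws $U$ uniformly from $[0,1]$ and, for $i\in\mathcal J$, sets $\xi_i=u_i$ if $U<p_i$ and $\xi_i=\ell_i$ otherwise. It charges both $\ell$ and $u$.

**Proof of Theorem 4.** *Upper bounds.* Fix capacities $c$ with finite objective value, so that $\mathcal Q(u)<\infty$. Put $\Lambda=\kappa^{1/q}$. Partition $\mathcal J$ into at most $q$ non-empty classes such that $p_i\le\Lambda a_s$ in class $s$, where $a_s$ is the smallest relative mean in that class. Add the deterministic demands to the first class. Let $\mathcal Q_s(\xi)$ be the cost of serving only the demands of class $s$ within the capacities $c$. Under $\mathbb P^\circ$, all of these demands are at their upper bounds with probability $a_s$. By monotonicity,

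$$
(1-a_s)\mathcal Q_s(\ell)+a_s\mathcal Q_s(u)\le\mathbb E_{\mathbb P^\circ}[\mathcal Q_s].
$$

The flow of each good decomposes into cycles and paths that start at its source. Grouping the paths of an optimal flow by the class of their endpoint, and discarding the rest, shows that $\sum_s\mathcal Q_s\le\mathcal Q$. Therefore

$$
\sum_s\big[(1-a_s)\mathcal Q_s(\ell)+a_s\mathcal Q_s(u)\big]\le\mathrm{OPT}(c). \tag{9}
$$

For one good, apply Lemma 1 to optimal flows of each class separately. The resulting rule respects the capacities $c$, and its cost has the form (4) with $\delta_i\ge0$. Its expected cost is thus at most

$$
\mathcal Q_s(\ell)+\Lambda a_s\big(\mathcal Q_s(u)-\mathcal Q_s(\ell)\big)\le\Lambda\big[(1-a_s)\mathcal Q_s(\ell)+a_s\mathcal Q_s(u)\big].
$$

The sum of these rules serves all demands within the capacities $qc$. By (9), the total cost is at most $q\,b^\top c+\Lambda\,\mathrm{OPT}(c)$. This proves the first bound.

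For several goods, let $\psi^i$ consist of the paths that end at demand $i$ in an optimal flow for $\mathcal Q(\ell)$. For $i$ in class $s$, define $\varphi^i$ likewise from an optimal flow for $\mathcal Q_s(u)$. Put $\eta_i=0$ for deterministic demands. The affine rule $\sum_i[(1-\eta_i)\psi^i+\eta_i\varphi^i]$ delivers at least $\xi_i$ to each demand $i$ and respects the capacities $(1+q)c$. By monotonicity and (9), its expected cost is at most

$$
\mathcal Q(\ell)+\Lambda\sum_sa_s\mathcal Q_s(u)\le(1+\Lambda)\,\mathrm{OPT}(c).
$$

This proves the second bound. The choice $q=\lceil\ln\kappa/\ln\theta\rceil$ with $\theta=\ln\kappa/\ln\ln\kappa$ gives $\kappa^{1/q}\le\theta$ and $q=(1+o(1))\theta$. Hence $R(\kappa)\le(1+o(1))\theta$.

*Lower bound.* Fix $\Lambda\ge2$ and an integer $q$. Take one good, a hub, and customers $j=1,\dots,q$ with demands in $[0,1]$ and means $p_j=\Lambda^{-j}$. The arc from the source to the hub has capacity cost 1 and flow cost 0. All other capacity is free. The arc from the hub to $j$ has flow cost 2 and carries $f_j$. The arc from the source to $j$ has flow cost $1/p_j$ and carries $f'_j$.

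With hub capacity 1, use $f_j=[\xi_j-\max_{i>j}\xi_i]_+$ and $f'_j=\xi_j-f_j$, where the empty maximum is zero. Then $\sum_jf_j=\max_j\xi_j\le1$ and $0\le f'_j\le\sum_{i>j}\xi_i$. The optimal value is thus at most

$$
1+2\sum_jp_j+\sum_j\frac1{p_j}\sum_{i>j}p_i\le1+\frac{q+2}{\Lambda-1}.
$$

Now consider a feasible affine rule, and let $\mathbf 1$ be the vector of ones. As all $p_i\le1/2$, the mean $\mu$ can be written as a convex combination of points of the cube with weight $1/2$ on $0$. It can also be written with weight $p_j$ on $\mathrm e_j$. Since the flows are affine and non-negative, $2f_j(\mu)\ge f_j(0)$ and $f'_j(\mu)/p_j\ge f'_j(\mathrm e_j)$. Moreover, $f_j(\mathbf 1)+f_j(0)=f_j(\mathrm e_j)+f_j(\mathbf 1-\mathrm e_j)\ge f_j(\mathrm e_j)$. The hub capacity is at least $\sum_jf_j(\mathbf 1)$, so the total cost is at least

$$
\sum_j\big[f_j(\mathbf 1)+f_j(0)+f'_j(\mathrm e_j)\big]\ge\sum_j\big[f_j(\mathrm e_j)+f'_j(\mathrm e_j)\big]\ge q.
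$$

For large $\kappa$, choose $\Lambda=\ln\kappa$ and $q=1+\lfloor\theta\rfloor$. Then $p_1/p_q=\Lambda^{q-1}\le\kappa$ and $(q+2)/(\Lambda-1)\to0$. Hence $R(\kappa)\ge R_1(\kappa)\ge(1-o(1))\theta$. □

**Proof of Proposition 2.** If $\mathcal Q(u)=\infty$, then both values are infinite because $\mathbb P^\circ$ charges $u$. Assume that $\mathcal Q(u)<\infty$. As $A$ is strictly triangular, the equation $y^\star(\xi)=[Ay^\star(\xi)+\xi-s]_+$ defines $y^\star$ recursively. By induction, $y^\star$ is non-decreasing, and $y^\star(\xi)$ is the least vector that satisfies the first two constraints of (3). Hence $Dy^\star(\xi)\le Dy^\star(u)\le h$ and $\mathcal Q=d^\top y^\star$ on $\Xi$.

Starting from $\ell$, raise the coordinates in $\mathcal J$ to their upper bounds one at a time, in order of non-increasing $p_i$. This yields a chain of vertices that contains the support of $\mathbb P^\circ$. Any values on the chain extend uniquely to an affine function on $\Xi$. If the values are monotone along the chain, then the extension is monotone on $\Xi$ in the same direction.

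Let $\alpha$ be affine and non-decreasing, and let $\beta$ be the affine function that agrees with $[\alpha]_+$ on the chain. Along the chain, $\beta$ is non-decreasing and $\beta-\alpha=[-\alpha]_+$ is non-increasing. Thus $\beta\ge\beta(\ell)\ge0$ and $\beta-\alpha\ge\beta(u)-\alpha(u)\ge0$ on $\Xi$. In other words,

$$
\beta\ge[\alpha]_+\quad\text{on }\Xi. \tag{10}
$$

Let $\hat y$ be the affine function that agrees with $y^\star$ on the chain. It is non-decreasing, so $D\hat y(\xi)\le Dy^\star(u)\le h$. Applying (10) to $\alpha=(A\hat y+\xi-s)_j$, for which $\beta=\hat y_j$, shows that $\hat y$ satisfies the remaining constraints.

The cost $Z=d^\top\hat y$ is non-decreasing and equals $\mathcal Q$ on the chain. Applying (10) to $\alpha=Z-\tau$ gives, for all $\mathbb P\in\mathcal M(\mu)$ and all $\tau$,

$$
\mathbb E_{\mathbb P}[Z-\tau]_+\le\beta(\mu)=\mathbb E_{\mathbb P^\circ}[\mathcal Q-\tau]_+.
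$$

Hence $\mathrm{ADR}\le\rho_{\mathbb P^\circ}[\mathcal Q]\le\mathrm{OPT}$. □

**Proof of Observation 1.** Fix the first-stage decision. Plant supplies and net pre-shipments are then constants. With one good, the link selections and link capacities are bounds on individual flows. For each node, introduce a variable that equals its total inflow and is bounded by the nodal capacity, and use this variable in the node's balance. Also add a surplus variable to the balance. The new variables are affine whenever the original ones are.

Each flow or inflow column has one entry $+1$ and one entry $-1$. Each surplus or lost sales column has a single non-zero entry. The inflow and surplus columns form a basis, and $H\ge0$. Thus (**S**) holds by Proposition 1. The second-stage cost is non-decreasing in the demands because the original balances are inequalities. Theorem 1 now applies. □

**Proof of Observation 2.** Fix the first-stage decision. Let $y_{gj}$ be the flow of good $g$ on the selected link into node $j$, and impose $y_{gj}\le0$ if there is no such link. Let $A$ sum over the children of $j$ in the network of good $g$. Let $s_{gj}$ be the net pre-shipment plus the plant supply. The link and nodal capacities are upper bounds with non-negative coefficients. The second stage is thus of the form (3), and Proposition 2 applies. □

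**Proof of Observation 3.** For fixed configurations, let $A_{ee'}$ be the amount of entity $e$ needed per unit of entity $e'$. This matrix is non-negative, and it is strictly triangular after a reordering. Up to a constant, each cost function on $\mathbb R_+$ has the form $d_ey_e+\sum_jd_{ej}[y_e-\theta_{ej}]_+$ with non-negative coefficients. Introduce variables $z_{ej}$ with $z_{ej}\ge y_e-\theta_{ej}$ and $z_{ej}\ge0$. These are further rows of (3), with demand zero and stock $\theta_{ej}$. Proposition 2 provides an optimal affine rule for $(y,z)$. The expressions $d_ey_e+\sum_jd_{ej}z_{ej}$, with the constants restored, are then feasible affine epigraph variables with the same total cost. □
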